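# A SHARP THRESHOLD FOR THE CONDITIONING OF CONIC SYSTEMS UNDER DISCRETE AND OTHER I.I.D. PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the system $Ax\le0$, $x\neq0$, where $A$ arises from an arbitrary $n\times m$ matrix with polynomially bounded entries by adding an independent copy of a fixed random variable $\xi$ to each entry. We assume only that $\xi$ is non-constant and has a finite moment of some positive order. Let $p$ be the larger of the masses of $\xi$ at the two ends of its support. If $n/m$ is at most a constant below $2/p-1$, then the Goffin-Cheung-Cucker and Renegar condition numbers of $A$ are polynomial in $m$, except with any prescribed inverse polynomial probability. If $n/m$ is at least a constant above $2/p-1$, then there are polynomially bounded matrices whose perturbation is ill-posed with probability tending to one. For random signs the threshold is $n=3m$. Its location is determined by the upper bound theorem for convex polytopes.

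**AMS subject classifications.** Primary 90C31, 60B20; secondary 90C05, 52B05.

**Key words.** Condition numbers, linear programming, smoothed analysis, discrete random matrices, upper bound theorem.

## 1. Introduction.

For $A\in\mathbb R^{n\times m}$, the conic feasibility problem asks which of the systems
$$
(\mathrm D(A))\quad Ax\le0,\ x\ne0,\qquad\qquad(\mathrm P(A))\quad A^{\mathrm T}y=0,\ y\ge0,\ y\ne0
$$
is solvable. When both are, $A$ is called *ill-posed*. The Goffin-Cheung-Cucker number $\mathscr C_{GCC}(A)$ [3] and Renegar's number $\mathscr C_R(A)$ [12] measure how close $A$ comes to this, and they govern the cost of iterative algorithms. For instance, the interior-point method of [6] needs $\mathscr O(\sqrt{n+m}\,\log((n+m)\mathscr C_{GCC}(A)))$ iterations. One would therefore like to know which kinds of randomness in the input keep these numbers small.

Uniformly distributed rows were analysed in [4, 2], and Gaussian perturbations of an arbitrary matrix in [7]. Hauser and Müller [9] showed that algebraic tail decay persists for all i.i.d. rows that are uniformly absolutely continuous. Their boosting technique was then used to treat perturbations whose density has a pole [5, 1]. All of these results bound the volume of a neighbourhood of the ill-posed set, and so they need a density. Rounding extends them to noise on a grid that becomes finer as the dimension grows, but not to a fixed discrete law. Discrete perturbations have been considered for semidefinite feasibility in [21]. For symmetric, possibly discrete entries and no deterministic part, Tikhomirov [19] estimated the probability that $(\mathrm P(A))$ is solvable.

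For linear *equations*, no density is needed. Tao and Vu [17, 18] proved that i.i.d. noise with finite nonzero variance makes every polynomially bounded square matrix polynomially conditioned, except with any prescribed inverse polynomial probability. In this paper we determine when the same is true for linear *inequalities*.

Let $\xi$ be a non-constant real random variable with $\mathrm E|\xi|^\beta<\infty$ for some $\beta>0$, and let $\Xi$ be an $n\times m$ matrix of independent copies of $\xi$. Put
$$
p:=\max\big(\mathrm P[\xi=\operatorname{ess\,inf}\xi],\ \mathrm P[\xi=\operatorname{ess\,sup}\xi]\big),\qquad \tau:=\frac2p-1\in(1,\infty].\tag{1.1}
$$
Our main result, Theorem 6.1, states that for all constants $\kappa<\tau$ and $\alpha,\gamma>0$ there is a constant $B$ such that
$$
\mathrm P\big[\mathscr C_{GCC}(M+\Xi)>m^B\big]\le m^{-\alpha}\tag{1.2}
$$
whenever $m$ is large, $n\le\kappa m$, and the entries of $M$ have modulus at most $m^\gamma$. The same holds for $\mathscr C_R$ (Corollary 8.1). Under these assumptions the method of [6] therefore stops after $\mathscr O(\sqrt m\log m)$ iterations with probability at least $1-m^{-\alpha}$.

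The restriction $\kappa<\tau$ is sharp for every $\xi$ with $p>0$. If $\kappa>\tau$ and $n\ge\kappa m$, then there is a polynomially bounded $M$ for which $M+\Xi$ is ill-posed with probability at least $1-m^{-\alpha}$ (Theorem 9.1). Thus the analogue of the Tao-Vu theorem fails in general. Its range of validity depends only on the two extreme atoms of the noise.

A nearly ill-posed matrix has approximate solutions $x$ and $y$ of both systems. Section 4 excludes nearly sparse $x$. This is the only place where $\kappa<\tau$ is used, and it rests on McMullen's upper bound theorem [10], whose relevance to convex hulls containing the origin was shown by Wagner and Welzl [20]. Section 5 excludes arithmetically structured $x$ and $y$. The separate treatment of sparse vectors follows [14], and the counting over several scales follows [17].

The remaining difficulty has no counterpart for equations. As in [7], we expose one row last. That row must avoid the boundary of a cone which may have exponentially many facets, and a discrete law can be concentrated on a convex surface. We show that if the other rows are already badly conditioned, then all their approximate solutions order their coordinates in essentially the same way. Given such an order, the last row falls near the boundary with probability $\mathscr O(m^{-3/2})$. This is small enough to pay for the choice of the row, and iterating the argument gives (1.2).

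## 2. Notation.

We write $\|\cdot\|$ for the maximum norm of a vector, $\|\cdot\|_2$ for the Euclidean and spectral norms, and $a_i$ for the $i$th row of $A$. The symbols $\xi',\xi_l,\xi_{il}$ denote independent copies of $\xi$. We fix $c\in(0,1/2)$ with
$$
\mathrm P\big[-1/c\le\xi'\le\xi-c,\ \ \xi\le1/c\big]\ge c.\tag{2.1}
$$
Then $\mathrm P[|\xi-\xi'|\ge c]\ge2c$, so every interval shorter than $c$ contains $\xi$ with probability at most $1-c$.

In Sections 3–6 and the appendix we fix $\kappa\in[1,\tau)$ and an integer $\gamma_0\ge2$, and we let
$$
R:=m^{\gamma_0},\qquad n\le\kappa m,\qquad A=M+\Xi,\qquad |M_{il}|\le R/2.
$$
*Constants* do not depend on $m$, $n$ or $M$, and $C$ denotes a constant that may change from line to line. We take $m$ large in terms of all constants. In particular, $R\ge10(n+m)$. A *scale* is a quantity $m^{-b}$ with a constant $b>0$.

We work on the event that all $|\xi_{il}|\le R/2$, and $\mathrm P_R[E]$ denotes the probability of the intersection of $E$ with this event. There, every submatrix $W$ of $A$ or $A^{\mathrm T}$ satisfies
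$$
\|Wz\|\le R^2\|z\|/10.\tag{2.2}
$$
A quantity is *negligible* if it is $\mathscr O(m^{-b})$ for every $b$, uniformly in $n$ and $M$. A statement holds *typically* if the $\mathrm P_R$-probability of its failure is negligible. Probability measures are completed. Whenever we select a vector satisfying Borel conditions, we do so measurably, as the Jankov-von Neumann theorem allows.

For a vector $z$ with at most $R$ coordinates, let
$$
Q(z,\eta):=\sup_{u\in\mathbb R}\mathrm P\Big[\Big|\sum_lz_l\xi_l-u\Big|\le\eta\Big].
$$
We define $Q^\pm$ in the same way, with uniform random signs in place of the $\xi_l$. Deleting coordinates of $z$ cannot decrease $Q$, and $Q(z,2\eta)\le2Q(z,\eta)$. By Markov's inequality for $|\xi|^\beta$, for all scales $\eta,q$ there is therefore a scale $\eta'$ such that
$$
\|z-z'\|\le\eta'\quad\Longrightarrow\quad Q(z',\eta)\le2Q(z,\eta)+q.\tag{2.3}
$$

A vector with $\|z\|=1$ is *$s$-peaked* if fewer than $s$ of its coordinates exceed $R^{-3}$ in modulus. Such a vector lies within $R^{-3}$ of the set $\mathscr N_s$ of vectors of norm one that have fewer than $s$ nonzero coordinates, all in $R^{-3}\mathbb Z$. Note that $|\mathscr N_s|\le R^{5s}$. The Kolmogorov-Rogozin inequality [13] says that if each of $s$ independent variables lies in every interval of a given length with probability at most $1-c$, then their sum does so with probability at most $C/\sqrt{cs}$. Hence
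$$
Q(z,R^{-4})\le\omega_s:=C/\sqrt s\qquad\text{if }\|z\|=1\text{ and }z\text{ is not }s\text{-peaked}.\tag{2.4}
$$

## 3. Condition Numbers and Approximate Certificates.

If $A$ has no zero row, let
$$
\rho(A):=\min_{\|x\|_2=1}\max_i\frac{a_ix}{\|a_i\|_2},\qquad\mathscr C_{GCC}(A):=\frac1{|\rho(A)|}.
$$
Such a matrix is ill-posed exactly when $\rho(A)=0$. If a row vanishes, we put $\mathscr C_{GCC}(A):=\infty$.

An *$\varepsilon$-solution* of $A$ is a vector $x$ with $\|x\|=1$ and $a_ix\le\varepsilon$ for all $i$. An *$\varepsilon$-dependency* is a vector $y\ge0$ with $\|y\|=1$ and $\|A^{\mathrm T}y\|\le\varepsilon$. For such a pair, the numbers $y_i\,a_ix$ are at most $\varepsilon$ and their sum is at least $-m\varepsilon$. Consequently
$$
y_i|a_ix|\le R\varepsilon\qquad(i=1,\dots,n).\tag{3.1}
$$

**Lemma 3.1.** *If $A$ has entries bounded by $R$, has no zero row, and satisfies $\mathscr C_{GCC}(A)\ge R^3/\varepsilon$, then it has an $\varepsilon$-solution and an $\varepsilon$-dependency.*

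*Proof.* A minimiser in the definition of $\rho$, rescaled to $\|x\|=1$, satisfies $a_ix\le mR|\rho|\le\varepsilon$. By the minimax theorem, some convex combination $\sum_iw_ia_i/\|a_i\|_2$ has Euclidean norm at most $|\rho|$. The vector with coordinates $w_i/\|a_i\|_2$ has maximum norm at least $1/(n\sqrt mR)$, and normalising it gives an $\varepsilon$-dependency. □

The next lemma is proved in the appendix.

**Lemma 3.2.** *For each constant $\delta\in(0,1)$ and scale $\eta$ there is a scale $h$ with the following property. Let $W$ be a fixed $N\times k$ submatrix of $A$ or $A^{\mathrm T}$, let $L\subseteq\mathbb R^k$ be a subspace of dimension at most $(1-\delta)N$, and let $\omega\in(0,1]$. Then*
$$
\mathrm P_R\big[\exists z\in L:\ \|z\|\le1,\ Q(z,\eta)\le\omega,\ \|Wz\|\le h\big]\le2^N\omega^{\delta N/2}.
$$

We call a matrix $V$ with $n$ rows *$(\delta,h)$-regular* if every $y$ with $\|y\|=1$ and $\|V^{\mathrm T}y\|\le h$ has more than $(1-\delta)m$ coordinates of modulus greater than $h$.

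**Proposition 3.3.** *For each constant $\delta\in(0,1)$ there is a scale $h$ such that the following hold, uniformly over the matrices $V$ obtained from $A$ by deleting a fixed set of at most $\delta m/2$ columns.*

*i) For each constant $s$, typically no $s$-peaked $y$ satisfies $\|V^{\mathrm T}y\|\le R^{-2}$.*

*ii) Typically $V$ is $(\delta,h)$-regular.*

*Proof.* If i) fails, then by (2.2) some $y'\in\mathscr N_s$ has $\|V^{\mathrm T}y'\|\le1/R$. Each $y'$ has a coordinate $\pm1$, so this has probability at most $R^{5s}(1-c)^{m/2}$.

For ii), let $h_1\le R^{-2}$ be given by Lemma 3.2 for $\delta/2$ and $\eta=R^{-4}$, and put $h:=h_1/R^2$. Suppose $y$ violates regularity, and set its coordinates of modulus at most $h$ to zero. The resulting vector $z$ has norm one and at most $(1-\delta)m$ nonzero coordinates, and $\|V^{\mathrm T}z\|\le h_1$. By i) we may assume that it is not $s$-peaked. By (2.4), Lemma 3.2 and a union bound over supports, the probability of this is at most $2^{n+m}\omega_s^{\delta m/8}$. This is negligible when $s$ is a large constant. □

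By (3.1), if $A$ is $(\delta,h)$-regular and has an $\varepsilon$-dependency with $\varepsilon\le h$, then every $\varepsilon$-solution satisfies
$$
|a_ix|\le R\varepsilon/h\quad\text{for more than }(1-\delta)m\text{ indices }i.\tag{3.2}
$$

## 4. Peaked Solutions and the Upper Bound Theorem.

A sparse vector can satisfy a positive fraction of the constraints with equality. The question is whether these constraints can carry a dependency. For $\theta\in(0,1)$, let $G_\theta\subseteq\{1,\dots,n\}$ contain each index independently with probability $\theta$, and put
$$
b(n,d,\theta):=\mathrm P\big[\operatorname{Bin}(\lfloor(n+d+1)/2\rfloor,\theta)\ge d+1\big].
$$
The following lemma is a counterpart, for random subsets, of the inequality in [20].

**Lemma 4.1.** *Let $n>d$, and let any $d$ of the vectors $v_1,\dots,v_n\in\mathbb R^d$ be linearly independent. Then $\mathrm P[0\in\operatorname{conv}\{v_i:i\in G_\theta\}]\le2b(n,d,\theta)$.*

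*Proof.* We may assume that $\Pi:=\{y\ge0:\sum y_i=1,\ \sum y_iv_i=0\}$ is nonempty. Each of its points has at least $d+1$ positive coordinates. Hence $\Pi$ is a simple polytope of dimension $D=n-d-1$ with at most $n$ facets. Its $j$-dimensional faces correspond, through their supports, to the sets of $d+1+j$ vectors whose convex hull contains $0$.

Let $f_j$ count these faces, and define $h_k$ by $\sum_jf_jt^j=\sum_kh_k(1+t)^k$. The Dehn-Sommerville relations state that $h_k=h_{D-k}$, and the upper bound theorem [10] gives $0\le h_k\le\binom{d+k}k$. The probability in question is therefore
$$
\sum_jf_j\theta^{d+1+j}(1-\theta)^{D-j}=\theta^{d+1}\sum_kh_k(1-\theta)^k\le2\sum_{k\le D/2}\binom{d+k}k\theta^{d+1}(1-\theta)^k.
$$
The last sum is the probability that the $(d+1)$st success in independent trials occurs by trial $d+1+\lfloor D/2\rfloor$. This equals $b(n,d,\theta)$. □

**Lemma 4.2.** *Let $V$ be a deterministic $(\delta,h)$-regular matrix with at most $m$ columns, and let $d=\lfloor(1-\delta)m\rfloor$. Let $\mathscr F(V)$ be the family of sets that contain the support of an $(h^2/R^2)$-dependency of $V$. Then $\mathrm P[G_\theta\in\mathscr F(V)]\le4b(n,d,\theta)$.*

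*Proof.* If $n\le d$, the family is empty. Otherwise, let $\Gamma$ be a standard Gaussian matrix with $d$ rows, and let $v_1,\dots,v_n$ be the columns of $\Gamma V^{\mathrm T}$. By regularity any $d$ rows of $V$ are independent, so almost surely the $v_i$ satisfy the hypothesis of Lemma 4.1.

Fix $G\in\mathscr F(V)$, a corresponding dependency $y$, and a set $H$ of $d$ indices with $y_i>h$. Regularity gives $\|V^{\mathrm T}z\|_2\ge h\|z\|_2/\sqrt d$ for $z$ supported on $H$. On the $d$-dimensional space of these vectors $V^{\mathrm T}z$, the map $\Gamma$ acts as a square Gaussian matrix. Its least singular value is below $t/\sqrt d$ with probability at most $2.35t$ [15], and we take $t=1/10$. By Markov's inequality, $\|\Gamma V^{\mathrm T}y\|_2\le2mh^2/R^2$ with probability at least $3/4$.

Thus, with probability at least $1/2$, there is a vector $z$ supported on $H$ such that
$$
\Gamma V^{\mathrm T}z=\Gamma V^{\mathrm T}y,\qquad\|z\|_2\le20m^2h/R^2<h.
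$$
Then $y-z$ is nonnegative and nonzero, so $0\in\operatorname{conv}\{v_i:i\in G\}$. The claim follows from Fubini's theorem and Lemma 4.1. □

**Proposition 4.3.** *There is a scale $\varepsilon$ such that, for each constant $s$, typically $A$ does not have both an $\varepsilon$-dependency and an $s$-peaked $\varepsilon$-solution.*

*Proof.* Since $\kappa<\tau$, we can choose $\delta>0$ so that $\theta:=p+2\delta$ satisfies $\theta(\kappa+1)/2\le1-2\delta$. For $d=\lfloor(1-\delta)m\rfloor$, Hoeffding's inequality gives $4b(n,d,\theta)\le e^{-c_1m}$ with a constant $c_1>0$. Let $h$ be as in Proposition 3.3, and put $\varepsilon:=h^2/R^6$.

We first find a constant $c_2>0$ such that
$$
\mathrm P[\sigma\xi\in I]\le p+\delta+c_2^{-1}\,\mathrm P[\sigma\xi>\max I]\tag{4.1}
$$
for $\sigma=\pm1$ and all closed intervals $I$ of length at most $c_2$. By (1.1) there are $u<u'<\operatorname{ess\,sup}\sigma\xi$ with $\mathrm P[\sigma\xi\ge u]\le p+\delta$. Take $c_2\le\min(u'-u,\mathrm P[\sigma\xi>u'])$ for both signs. If $\max I\le u'$, the last term of (4.1) is at least one. Otherwise $I\subseteq[u,\infty)$. This proves (4.1).

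Now let $y$ be an $\varepsilon$-dependency and $x$ an $s$-peaked $\varepsilon$-solution. Take $x'\in\mathscr N_s$ within $R^{-3}$ of $x$. Let $G:=\{i:|a_ix'|\le1/R\}$, and let $V$ consist of the columns of $A$ outside the support of $x'$. By (2.2), $a_ix'\le1/R$ for all $i$, and $|a_ix|\ge1/(2R)$ for $i\notin G$. By (3.1), $y_i\le2R^2\varepsilon$ for $i\notin G$. Setting these coordinates to zero leaves an $R^4\varepsilon$-dependency. Hence
$$
\max_ia_ix'\le1/R\qquad\text{and}\qquad G\in\mathscr F(V).\tag{4.2}
$$
As $\mathscr N_s$ has polynomial size, it suffices to show that (4.2) has negligible probability for each fixed $x'$.

Condition on $V$, which we may assume to be $(\delta,h)$-regular. The variables $a_ix'$ are independent of $V$ and of each other. Let $Z$ be the set of $i$ with $\mathrm P[a_ix'>1/R]>\delta c_2$, and choose a constant $c_3>0$ with $\theta^{-c_3}\le e^{c_1/2}$. If $|Z|>c_3m$, the first condition in (4.2) has probability at most $(1-\delta c_2)^{c_3m}$.

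Suppose instead that $|Z|\le c_3m$. Apply (4.1) to a column in which $x'$ equals $\pm1$, conditionally on the other columns, and average. This gives $\mathrm P[i\in G]\le\theta$ for $i\notin Z$. Since $\mathscr F(V)$ is closed under supersets,
$$
\mathrm P[G\in\mathscr F(V)]\le\mathrm P[G_\theta\cup Z\in\mathscr F(V)]\le\theta^{-|Z|}\,\mathrm P[G_\theta\in\mathscr F(V)]\le e^{-c_1m/2},
$$
where the last step uses Lemma 4.2. □

## 5. The Structure of Approximate Certificates.

We need a counting result of inverse Littlewood-Offord type, similar to those in [17, 11]. A short proof of this version is given in the appendix.

**Lemma 5.1.** *Let $\eta,q$ be scales, $u\in[q,1]$ and $k\le R$. The set $\{z\in[-R,R]^k:Q(z,\eta)\ge u\}$ can be covered by at most*
$$
\exp(m^{2/3})\,\big(1+m^{-1/5}/u\big)^k
$$
*axis-parallel cubes of side $4\eta$. The same holds for $Q^\pm$.*

**Proposition 5.2.** *There is a constant $s$ such that for every scale $q$ there are a constant $\delta>0$ and a scale $\eta$ for which the following holds typically. If $W$ is any $N\times k$ submatrix of $A$ or $A^{\mathrm T}$ with $k\ge m/2$ and $N\ge(1-\delta)k$, then every $z$ with $\|z\|=1$ and $\|Wz\|\le\eta$ is $s$-peaked or satisfies $Q(z,\eta)\le q$.*

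*Proof.* Choose $s$ with $\omega_s^{1/2}\le4^{-\kappa-2}$. Choose constants $\delta\in(0,1/2]$ and $\ell\in\mathbb N$ with $q^{-\delta}\le m^{1/20}$ and $m^{-\ell/20}\le q$. Put $\eta_j:=R^{-4-2j}$ and $\eta:=\eta_\ell$.

If $Q(z,\eta)>q$, then $Q(z,\eta_j)\le m^{1/20}Q(z,\eta_{j+1})$ for some $j<\ell$. For a suitable $u\in\{q,2q,4q,\dots\}$ we then have
$$
Q(z,\eta_{j+1})\ge u,\qquad Q(z,\eta_j)\le2m^{1/20}u.\tag{5.1}
$$
Fix $j$, $u$ and the position of $W$. Use Lemma 5.1 to cover the vectors of norm one that satisfy (5.1) and are not $s$-peaked. Pick one such vector $z'$ from each cube that contains one.

If $\|Wz\|\le\eta$ and $z'$ lies in the same cube as $z$, then $\|Wz'\|\le\eta_j$ by (2.2). For a fixed $z'$ this has probability at most $\omega^{(1-\delta)k}$, where $\omega:=\min(\omega_s,2m^{1/20}u)$. Moreover,
$$
\omega^{1-\delta}\big(1+m^{-1/5}/u\big)\le\omega_s^{1/2}+2m^{-1/10}\le2\cdot4^{-\kappa-2}.
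$$
There are at most $2\cdot2^{n+m}\le2\cdot4^{(\kappa+1)k}$ submatrices and $\mathscr O(\log m)$ pairs $(j,u)$. The total probability is thus at most $C\log m\,\exp(m^{2/3})\sum_{k\ge m/2}2^{-k}$, which is negligible. □

**Corollary 5.3.** *For every constant $\delta\in(0,1)$ and scale $q$ there are scales $\eta,\varepsilon_0$ for which the following holds typically. If $A$ has an $\varepsilon_0$-dependency, then every $\varepsilon_0$-solution $x$*

*i) satisfies $Q(x,\eta)\le q$, and*

*ii) has at least $(1-\delta)m$ coordinates that are pairwise at least $\eta$ apart.*

*Proof.* We may assume $q\le m^{-16/\delta}$. Part i) follows for small $\varepsilon_0$ from Proposition 5.2: the vector $x$ is not peaked by Proposition 4.3, and Proposition 3.3 with (3.2) supplies the rows of $W$.

Let $\eta'\le\eta$ be a further scale. Suppose that a maximal $\eta'$-separated set of coordinates of $x$ has fewer than $(1-\delta)m$ elements. Replace each coordinate by the nearest element of this set. The resulting vector $x'$ is within $\eta'$ of $x$, and it lies in one of at most $m^m$ fixed subspaces of dimension less than $(1-\delta)m$.

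Let $h_1$ be given by Lemma 3.2 for $\delta/2$ and $\eta$. If $\eta'$ and $\varepsilon_0$ are small enough, then $Q(x',\eta)\le3q$ by (2.3), and $|a_ix'|\le h_1$ for $\lceil(1-\delta/2)m\rceil$ rows by (3.2) and (2.2). By Lemma 3.2, the probability of this is at most $m^m2^{n+m}(3q)^{\delta m/8}$, which is negligible. Both claims now hold with $\eta'$ in place of $\eta$. □

We say that a pair of columns $\{l,l'\}$ is *$(\varepsilon,\eta)$-crossed* if $A$ has $\varepsilon$-solutions $x$ and $x'$ with $x_l-x_{l'}\ge\eta$ and $x'_l-x'_{l'}\le-\eta$. The next result provides the common order mentioned in the introduction. Let $t:=\lceil\log^2m\rceil$.

**Proposition 5.4.** *For all scales $q,\eta$ there is a scale $\varepsilon_1$ for which the following fails with $\mathrm P_R$-probability at most $q$. If $A$ has an $\varepsilon_1$-dependency, then some set of at most $2t$ columns meets every $(\varepsilon_1,\eta)$-crossed pair.*

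*Proof.* Put $u:=q/m^3$ and $q_1:=(u/R)^{2\kappa}$. Let $\eta_1$ be the scale that Proposition 5.2 gives for $q_1$, and put $\eta_2:=\eta_1/R^3$. We take $\varepsilon_1$ small in terms of all these scales. For a pair $\{l,l'\}$ with $l<l'$, let $\Delta_i:=\xi_{il}-\xi_{il'}$. Call the pair *sensitive* for a vector $y$ if
$$
Q^\pm\big((y_i|\Delta_i|)_{i\le n},\ \eta_2\big)\le u.
$$

*Step 1: an unstructured dependency.* By Carathéodory's theorem, an $\varepsilon_1$-dependency can be replaced by a nonnegative vector with at most $m+1$ nonzero coordinates, without changing $A^{\mathrm T}y$ or $\sum y_i$. After normalisation this is an $R\varepsilon_1$-dependency $y$. By Proposition 3.3, typically it is not peaked and has more than $m/2$ nonzero coordinates. Proposition 5.2 then gives
$$
y\in[0,1]^n,\qquad\|A^{\mathrm T}y\|\le R\varepsilon_1,\qquad Q(y,\eta_1)\le q_1.\tag{5.2}
$$

*Step 2: typically no $y$ satisfying (5.2) has $t$ disjoint insensitive pairs.* Fix $t$ disjoint pairs, for which there are at most $m^{2t}$ choices. Assign each row, if possible, to one of these pairs for which $|\Delta_i|\ge c$. The probability that $\sqrt m$ or more rows remain unassigned is at most $(n(1-c)^t)^{\sqrt m}$. This is negligible even after multiplication by $m^{2t}$.

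Condition on the $2t$ columns, and assume that fewer than $\sqrt m$ rows are unassigned. For each pair, apply Lemma 5.1 to the vector $(y_i|\Delta_i|)$ restricted to the rows assigned to that pair. Use a grid of mesh $\eta_2$ on the unassigned rows. It follows that the $y\in[0,1]^n$ for which all $t$ pairs are insensitive are covered by at most
$$
\exp(tm^{2/3})\,(2/u)^n\,(2/\eta_2)^{\sqrt m}\le2^m(2/u)^{\kappa m}
$$
cubes of side $4\eta_2/c$. In each cube pick, if possible, a vector $y'$ with $Q(y',\eta_1)\le q_1$.

If the cube contains a vector satisfying (5.2), then $\|A^{\mathrm T}y'\|\le\eta_1$ by (2.2). The remaining columns are independent of $y'$, so this has probability at most $q_1^{m/2}=(u/R)^{\kappa m}$. The resulting bound $m^{2t}2^m(2/R)^{\kappa m}$ is negligible.

*Step 3: sensitive pairs are rarely crossed.* Fix a pair $\{l,l'\}$. Condition on the other columns and on the unordered pairs $\{\xi_{il},\xi_{il'}\}$. This determines the sum of columns $l$ and $l'$ of $A$, as well as all $|\Delta_i|$. The signs of the nonzero $\Delta_i$ remain independent and uniform.

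Consider the vectors $y^*\in[0,1]^n$ for which the pair is sensitive and for which $g=A^{\mathrm T}y^*$ satisfies
$$
|g_l+g_{l'}|\le2R\varepsilon_1,\qquad|g_k|\le R\varepsilon_1\quad(k\ne l,l').
$$
The set of these vectors is determined by the conditioning. It contains every $R\varepsilon_1$-dependency for which the pair is sensitive. If it is nonempty, fix an element $y^*$.

Every $\varepsilon_1$-solution $x$ satisfies $\langle g,x\rangle\le n\varepsilon_1$, and hence
$$
(g_l-g_{l'})(x_l-x_{l'})\le2(n+mR)\varepsilon_1\le R^2\varepsilon_1.
$$
If the pair is crossed, this forces $|g_l-g_{l'}|\le R^2\varepsilon_1/\eta\le\eta_2$. But $g_l-g_{l'}$ is a fixed number plus $\sum_iy_i^*\Delta_i$, so this has conditional probability at most $u$.

Summing over pairs, we find that outside an event of probability $m^2u=q/m$, every crossed pair is insensitive for the vector $y$ of Step 1. By Step 2, a maximal family of disjoint insensitive pairs occupies fewer than $2t$ columns. These columns meet every crossed pair. □

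## 6. Tail Bounds for the Goffin-Cheung-Cucker Number.

**Theorem 6.1.** *Let $\xi$ be non-constant with $\mathrm E|\xi|^\beta<\infty$ for some $\beta>0$, and let $\tau$ be given by (1.1). For all $\kappa<\tau$ and $\alpha,\gamma>0$ there are $B$ and $m_0$ such that*
$$
\mathrm P\big[\mathscr C_{GCC}(M+\Xi)>m^B\big]\le m^{-\alpha}
$$
*for all $m\ge m_0$, all $n\le\kappa m$, and all $M\in\mathbb R^{n\times m}$ with $\max|M_{il}|\le m^\gamma$.*

*Proof.* We may assume $\kappa\ge1$. Choose $\gamma_0$ so that $m^\gamma\le R/2$ and $\mathrm P[\max|\xi_{il}|>R/2]\le m^{-\alpha-1}$. Define
$$
F(\varepsilon):=\sup_{n,M}\ \mathrm P_R\big[A\text{ has an }\varepsilon\text{-solution and an }\varepsilon\text{-dependency}\big],\tag{6.1}
$$
where $n$ and $M$ range as in Section 2. Applying Proposition 6.3 below $k$ times with $q=m^{-\alpha-1}$ yields a scale $\varepsilon$ with $F(\varepsilon)\le2q+(Cm^{-1/2})^k$. We take $k>2\alpha+2$. A zero row has probability at most $n(1-c)^m$. Lemma 3.1 now gives the claim with $m^B=R^3/\varepsilon$. □

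The recursion for $F$ rests on the following lemma, in which the vector $x$ may depend on the sample. Its proof adapts the argument by which Sárközy and Szemerédi [16] bounded the number of equal subset sums of distinct numbers.

**Lemma 6.2.** *Let $\delta_0:=c/27$, $N=3K$ and $\eta>0$, and let $S\subseteq\mathbb R^N$ be measurable. Suppose that a measurable map assigns to each $v\in S$ a vector $x=x(v)$ such that*

*i) $x_1\le\dots\le x_N$, and $x_l-x_{l-1}<\eta$ for at most $\delta_0N$ indices $l$;*

*ii) $\langle v'-v,x\rangle>-c\eta$ for all $v'\in S$.*

*Then $\mathrm P[(\xi_1,\dots,\xi_N)\in S]\le CN^{-3/2}$, where $C$ depends only on $c$.*

*Proof.* Write $v=(\xi_1,\dots,\xi_N)$. Attach independent uniform labels to the entries in order to break ties, and denote the resulting order by $\preceq$.

For $l\le K$, call the pair $(l,l+2K)$ *active* if $|v_l-v_{l+2K}|\ge c$. Let $U$ be the set of active pairs whose larger entry is on the right. Call $l\in\{K+2,\dots,2K\}$ an *ascent* if $-1/c\le v_{l-1}\le v_l-c$ and $v_l\le1/c$. By (2.1), with probability $1-e^{-\Omega(K)}$ there are at least $cK$ active pairs and at least $cK/3$ ascents. For $K<l\le2K$ put
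$$
T(l):=\{j:\ K<j\le2K,\ v_j\ge-1/c,\ v_j\preceq v_l\}.
$$
The ascent with the $r$th smallest entry has $|T(l)|\ge r$.

Let $\lambda$ be uniform on $\{K+1,\dots,2K\}$ and independent of everything else. Let $E$ be the event that $v\in S$, there are at least $cK$ active pairs, and $\lambda$ is an ascent with $|T(\lambda)|\ge cK/9$ and $x_\lambda(v)-x_{\lambda-1}(v)\ge\eta$. Each of the last two requirements excludes at most $cK/9$ ascents. Therefore
$$
\mathrm P[E]\ge\frac c9\Big(\mathrm P[v\in S]-e^{-\Omega(K)}\Big).\tag{6.2}
$$

To bound $\mathrm P[E]$ from above, assume $|v_\lambda|\le1/c$ and condition on the following data:

- the set $T=T(\lambda)$ and the entries of the middle block outside $T$;
- the labelled entry $v_\lambda$, and the left-to-right sequence of the other labelled entries in $T$;
- the entries of the inactive pairs, and the unordered entries of the active pairs.

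The vector $v$ is then a function of $(U,\lambda)$. By exchangeability, $U$ is a uniform subset of the active pairs and $\lambda$ is an independent uniform element of $T$. Let $(U,\lambda)$ be a state in $E$, and let $x$ be its assigned vector.

Moving the marked entry one place to the left within $T$ exchanges it with an entry that is not larger, and so does not increase $\langle v,x\rangle$. The first such move decreases $\langle v,x\rangle$ by at least $c\eta$. By ii), no state $(U,\lambda')$ with $\lambda'<\lambda$ lies in $S$. Hence each $U$ occurs in at most one state of $E$.

Next, let $w:=x_{2K+1}-x_K\ge\eta$. Moving the marked entry to any place in $T$ changes $\langle v,x\rangle$ by at most $2w/c$. Removing a pair from $U$ decreases it by at least $cw$. By ii), no state $(U',\lambda')$ with $U'\subseteq U$ and $|U\setminus U'|\ge3/c^2$ lies in $S$. The sets $U$ occurring in $E$ therefore contain no chain with more than $3/c^2+1$ members.

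By Erdős's extension of Sperner's theorem [8], a family of subsets of a $k$-set whose chains have at most $j$ members has at most $j\binom k{\lfloor k/2\rfloor}\le j2^k/\sqrt k$ elements. Since $k\ge cK$ and $|T|\ge cK/9$ on $E$, we obtain $\mathrm P[E]\le CK^{-3/2}$. Together with (6.2) this proves the lemma. □

**Proposition 6.3.** *For every scale $q$ and every sufficiently small scale $\varepsilon'$ there is a scale $\varepsilon\le\varepsilon'$ such that*
$$
F(\varepsilon)\le q+Cm^{-1/2}F(\varepsilon').
$$

*Proof.* Let $\eta,\varepsilon_0$ be given by Corollary 5.3 for $\delta:=\delta_0/4$ and $q/R^3$. Put $\eta':=\eta/R^3$, and let $\varepsilon_1$ be given by Proposition 5.4 for $q/R^2$ and $\eta'$. For $\varepsilon'\le\min(\varepsilon_0,\varepsilon_1)$, set
$$
\mu:=\varepsilon'\eta/R^4,\qquad\varepsilon:=\mu\eta/R^6.
$$
Suppose that $A$ satisfies the conclusion of Corollary 5.3, and that it has an $\varepsilon$-solution $x$ and an $\varepsilon$-dependency $y$. Choose $l$ and $\sigma=\pm1$ with $x_l=\sigma$. Let $x^*$ be the point of least Euclidean norm in
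$$
\{z:\ z_l=\sigma,\ a_jz\le\mu\text{ for all }j\}.
$$
This set contains $x$, so $\|x^*\|_2\le\sqrt m$. The slacks $s_j:=\mu-a_jx^*$ lie in $[0,R^2]$, and
$$
\sum_jy_js_j=\mu\sum_jy_j-\langle A^{\mathrm T}y,x^*\rangle\in[\mu/2,\,R\mu].
$$
Hence $y_is_i\ge\mu/R$ for some $i$. For this index,
$$
0<s_i\le R\mu/y_i,\qquad y_i\ge\mu/R^3.\tag{6.3}
$$
Let $A^{(i)}$ denote $A$ without its $i$th row.

*Case 1: $y_i\ge\varepsilon'/R^2$.* The $i$th constraint is inactive at $x^*$, so deleting it does not change the minimiser. Thus $\bar x:=x^*/\|x^*\|$ is determined by $A^{(i)}$, $l$ and $\sigma$. It is a $\mu$-solution of $A$, so $Q(\bar x,\eta)\le q/R^3$. On the other hand, (6.3) gives $|a_i\bar x|\le\eta$. Since $a_i$ is independent of $A^{(i)}$, a union bound over $i$, $l$ and $\sigma$ shows that this case has probability at most $2nmq/R^3\le q/R$.

*Case 2: $y_i<\varepsilon'/R^2$.* Deleting the $i$th coordinate of $y$ gives an $\varepsilon'$-dependency of $A^{(i)}$, and $x$ is an $\varepsilon'$-solution of $A^{(i)}$. For fixed $i$, the existence of such a pair has $\mathrm P_R$-probability at most $F(\varepsilon')$. Condition on a matrix $A^{(i)}$ that has such a pair and satisfies the conclusion of Proposition 5.4.

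Let $S_0$ be the set of values $v\in[-R/2,R/2]^m$ of the $i$th row of $\Xi$ for which $A$ has both an $\varepsilon$-dependency $y(v)$ with $y_i(v)\ge\mu/R^3$ and an $\varepsilon$-solution $x(v)$ with property ii) of Corollary 5.3. In Case 2 the $i$th row of $\Xi$ lies in $S_0$. We claim that this has probability at most $Cm^{-3/2}$.

Let $v,v'\in S_0$, and let $a,a'$ be the corresponding values of $a_i$. Pairing $y(v')$ with $x(v)$ gives $y_i(v')\,a'x(v)\ge-R\varepsilon$. Since $ax(v)\le\varepsilon$, it follows that
$$
\langle v'-v,x(v)\rangle\ge-R^4\varepsilon/\mu-\varepsilon\ge-2\eta/R^2.\tag{6.4}
$$

Fix $v^0\in S_0$. Choose $N\ge m/2$ of the separated coordinates of $x(v^0)$, with $N$ divisible by three, avoiding the exceptional columns of Proposition 5.4. Number them $1,\dots,N$ in increasing order of $x(v^0)$. Every $x(v)$ is an $\varepsilon_1$-solution of $A^{(i)}$, and no pair of these columns is crossed. Hence
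$$
x_{k'}(v)-x_k(v)>-\eta'\qquad(v\in S_0,\ 1\le k<k'\le N).
$$
The nondecreasing vector $\tilde x_k(v):=\max_{j\le k}x_j(v)$ is therefore within $\eta'$ of $x(v)$ on these coordinates. At most $\delta m$ of them lie outside the separated set of $x(v)$. So all but $2\delta m\le\delta_0N$ consecutive differences of $\tilde x(v)$ are at least $\eta/2$.

Condition also on the other $m-N$ entries of the row. For $v,v'$ in the corresponding section of $S_0$, inequality (6.4) gives
$$
\langle v'-v,\tilde x(v)\rangle\ge-2\eta/R^2-mR\eta'>-c\eta/2.
$$
Lemma 6.2, applied with $\eta/2$, proves the claim.

Summing over $i$, Case 2 has probability at most $n\big(q/R^2+Cm^{-3/2}F(\varepsilon')\big)$. Adding Case 1 and the negligible exception of Corollary 5.3 completes the proof. □

## 7. Examples.

Since $\mathscr C_{GCC}$ is invariant under scaling, Theorem 6.1 applies to $M+\sigma\Xi$ whenever $|M_{il}|\le1$ and $\sigma\ge m^{-\gamma}$.

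**Example 1.** For uniform random signs, $p=1/2$ and $\tau=3$. The theorem thus covers the ratio $n/m=2$, at which centred symmetric systems pass from feasible to infeasible [19]. For the uniform law on $k\ge2$ points, $\tau=2k-1$.

**Example 2.** Let $\xi$ take each of the values $\pm1$ with a fixed probability $u\in(0,1/2]$, and let it vanish otherwise. Then $\tau=2/u-1$. Perturbing fewer entries *raises* the threshold, since the atom at zero is not at an end of the support.

**Example 3.** If $\xi$ has no atom at either end of its support, then every constant $\kappa$ is admissible. This includes the Cantor distribution and the two-sided geometric distribution. It also includes every law with a density and a finite moment of positive order, even if its smoothness parameter in the sense of [9] is zero.

## 8. Tail Bounds for the Renegar Number.

Let $\mathscr C_R(A)$ be $\|A\|_2$ divided by the spectral distance from $A$ to the ill-posed matrices. The other customary choices of norm change this number by factors polynomial in $n$ and $m$.

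**Corollary 8.1.** *Under the assumptions of Theorem 6.1, its conclusion also holds for $\mathscr C_R$.*

*Proof.* A perturbation of norm less than $|\rho(A)|\min_i\|a_i\|_2/2$ moves each normalised row by less than $|\rho(A)|$, and so cannot make $\rho$ vanish. As in [3], it follows that
$$
\mathscr C_R(A)\le\frac{2\|A\|_2}{\min_i\|a_i\|_2}\,\mathscr C_{GCC}(A).
$$
With $R$ as in the proof of Theorem 6.1, we have $\|A\|_2\le R^2$ and $\min_i\|a_i\|_2\ge1/R$, except with probability $m^{-\alpha-1}+n(1-c)^m$. Now apply Theorem 6.1 with $\alpha+1$ in place of $\alpha$. □

## 9. Tightness of the Threshold.

The upper bound theorem is attained by cyclic polytopes. We use their Gale diagrams, in blocks of logarithmic size so that the entries stay polynomial.

**Theorem 9.1.** *Let $\xi$ be as in Theorem 6.1, with $p>0$. For all $\kappa>\tau$ and $\alpha>0$ there are $\gamma$ and $m_0$ with the following property. For all $m\ge m_0$ and $n\ge\kappa m$ there is $M\in\mathbb R^{n\times m}$ with $\max|M_{il}|\le m^\gamma$ and*
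$$
\mathrm P[M+\Xi\text{ is ill-posed}]\ge1-m^{-\alpha}.
$$

*Proof.* Let $e$ be an end of the support with $\mathrm P[\xi=e]=p$, and let every entry of the first column of $M$ equal $-e$. Almost surely the first column of $A$ is then nonnegative or nonpositive, so $(\mathrm D(A))$ is solvable. The set $G$ of rows whose first entry vanishes is distributed as $G_p$. We choose the other columns so that these rows prevent a strict solution.

Fix $\kappa'\in(\tau,\kappa)$, and put $d:=\lceil C_1\log m\rceil$, $g:=\lfloor\kappa'd\rfloor$ and $\Lambda:=6^g$. Identify a polynomial $f$ of degree less than $d$ with the vector $z=(f(1),\dots,f(d))$. Define the $g\times d$ matrix $W$ by $(Wz)_j=(-1)^jf(j)$.

For integers $1\le j_0<\dots<j_d\le g$, the products $\pi_k:=\prod_{k'\ne k}|j_k-j_{k'}|$ satisfy
$$
d!\,2^{-d}\le\pi_k\le g^d\le d!\,e^g.
$$
Their ratios are therefore at most $\Lambda$, and the Lagrange basis polynomials for these nodes are bounded by $\Lambda$ on $[1,g]$. The same estimate for the nodes $1,\dots,d$ bounds the entries of $W$ by $\Lambda$.

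Suppose that the $j_k$ alternate in parity. The $d$th divided difference of $f$ vanishes, which reads $\sum_k(Wz)_{j_k}/\pi_k=0$. With $\nu:=\max_k(Wz)_{j_k}$, this gives $|f(j_k)|\le d\Lambda\nu$ for all $k$. Interpolating, we find
$$
\|z\|\le(d+1)d\Lambda^2\nu\le\Lambda^3\max_k(Wz)_{j_k}.\tag{9.1}
$$

Take the block diagonal sum of $K:=\lceil(m-1)/d\rceil$ copies of $W$. It has $Kg\le\kappa m$ rows. Delete surplus columns and append zero rows to obtain an $n\times(m-1)$ matrix. Let $T$ be a fixed power of $m$ that bounds the noise in the first $Kg$ rows with probability at least $1-m^{-\alpha}/2$. Multiply the matrix by $2mT\Lambda^3$ and use it as the last $m-1$ columns of $M$. All entries of $M$ are polynomial in $m$.

Within a block, select the first odd element of $G$, then the next even element, and so on. Each step has length $1+2Y$, where $Y$ is the number of failures before the first success in trials of probability $p$. These lengths are independent, have exponential tails, and have mean
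$$
1+2(1-p)/p=\tau<\kappa'.
$$
By Chernoff's bound, $d+1$ steps fit into the block with probability $1-e^{-\Omega(d)}$. For large $C_1$, this happens in all blocks with probability at least $1-m^{-\alpha}/2$.

Suppose both events occur, and let $x=(x_1,x')$. If $x'\ne0$, apply (9.1) to a block in which $x'$ attains its norm. This gives $i\in G$ with $a_ix\ge2mT\|x'\|-mT\|x'\|>0$. If $x'=0$, then $a_ix=0$ for all $i\in G$. So $Ax<0$ has no solution, and $(\mathrm P(A))$ is solvable by Gordan's theorem. □

## 10. Conclusions.

For i.i.d. noise with a fixed non-constant law and a finite moment of positive order, polynomial conditioning of conic systems does not require a density. When $n=\mathscr O(m)$, it holds for all polynomially bounded centres if $n/m$ is bounded away from $2/p-1$ from below, and it fails for some if $n/m$ is bounded away from above. We have not treated the window $n/m\to\tau$, nor unbounded ratios $n/m$ when $p=0$, and we have not tried to optimise the exponent $B$. Our model has independent entries, so the results complement those of [9], where the entries of a row may be dependent.

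## 11. Appendix.

**Proof of Lemma 3.2.** Let $w_1,\dots,w_N$ be the orthogonal projections onto $L$ of the rows of $W$, and expose them in turn. At step $i$ select, if possible, a vector $z^i\in L$ with $\|z^i\|\le1$, $Q(z^i,\eta)\le\omega$ and $|\langle w_j,z^i\rangle|\le h$ for all $j<i$. Call the step *idle* if $z^i$ exists and $|\langle w_i,z^i\rangle|\le\eta$. Given the past, a step is idle with probability at most $\omega$. The probability of at least $\delta N/2$ idle steps is therefore at most $2^N\omega^{\delta N/2}$.

On the event in the lemma, all $z^i$ exist. Consider the operators $S_i:=h^2I+\sum_{j\le i}w_jw_j^{\mathrm T}$ on $L$. Their determinants are nondecreasing. At a step that is not idle, the Cauchy-Schwarz inequality gives
$$
\frac{\det S_i}{\det S_{i-1}}=1+w_i^{\mathrm T}S_{i-1}^{-1}w_i\ge\frac{\langle w_i,z^i\rangle^2}{\langle z^i,S_{i-1}z^i\rangle}\ge\frac{\eta^2}{Rh^2}.
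$$
The eigenvalues of $S_N$ are at most $R^4$. If $N'$ steps are not idle, then
$$
\big(\eta^2/(Rh^2)\big)^{N'}\le\big(R^4/h^2\big)^{(1-\delta)N}.
$$
For a sufficiently small scale $h$ this forces $N'\le(1-\delta/2)N$, so at least $\delta N/2$ steps are idle. □

**Proof of Lemma 5.1.** We use only (2.1) and (2.3), which also hold for random signs with suitable constants. Round $z$ to a grid whose mesh is a sufficiently small scale. By (2.3), it suffices to cover the grid vectors with $Q(z,\eta)\ge u/4$ by cubes of side $2\eta$.

For a set $J$ of coordinates, let $S_J:=\sum_{l\in J}z_l\xi_l$, and let $S_J'$ be an independent copy. Put $f_J(v):=\mathrm P[v\le S_J\le v+\eta]$ and $\varphi(v):=\max(0,1-|v|/\eta)$. Define
$$
\Phi_J(w):=\mathrm E\,\varphi(S_J-S_J'+w)=\frac1\eta\int f_J(v)f_J(v+w)\,dv,\qquad e(J):=\Phi_J(0).
$$
Then $0\le\Phi_J\le e(J)\le1$. For disjoint $J_1,J_2$, the Cauchy-Schwarz inequality gives $\mathrm E\,\varphi(S_{J_1}+S_{J_2}-w)\le\sqrt{e(J_1)e(J_2)}$ for all $w$. The indicator of $[-\eta,\eta]$ is at most a sum of three translates of $\varphi$, so
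$$
u/12\le\sqrt{e(J_1)e(J_2)}.\tag{11.1}
$$
In particular, $e(J)\ge(u/12)^2$ for every $J$.

Let $\zeta:=(\log m)^2/\sqrt m$. Starting from the empty set, add indices one at a time for as long as some addition multiplies $e$ by less than $1-\zeta$. By the lower bound on $e$, this stops at a set $J_1$ with at most $\sqrt m$ elements. Repeat the procedure from the empty set, using only indices outside $J_1$, to obtain $J_2$. By (11.1), one of the two sets, say $J$, has $e(J)\ge u/12$.

Write $\bar\xi:=\xi-\xi'$, and define $D\ge0$ by
$$
D(w)^2:=e(J)-\mathrm E\,\Phi_J(w\bar\xi)=\frac1{2\eta}\,\mathrm E\int\big(f_J(v)-f_J(v+w\bar\xi)\big)^2dv.
$$
By Minkowski's inequality, $D$ is subadditive. Since $e(J\cup\{l\})=\mathrm E\,\Phi_J(z_l\bar\xi)$, every $z_l$ with $l\notin J_1\cup J_2$ lies in
$$
Z:=\{w:D(w)^2\le\zeta e(J)\}.
$$
This set depends only on $J$ and $(z_l)_{l\in J}$.

Let $r:=\lfloor\sqrt{c/\zeta}\rfloor$. A sum $w$ of $r$ elements of $Z$ has $D(w)^2\le c\,e(J)$. Since $\mathrm P[|\bar\xi|\ge c]\ge2c$, it follows that
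$$
\mathrm E\big[\Phi_J(w\bar\xi)\,\mathbf 1_{|\bar\xi|\ge c}\big]\ge c\,e(J)\ge cu/12.\tag{11.2}
$$
The sum of the left-hand side over any $\eta$-separated set of values $w$ is at most $3/c$, because $\varphi\le1$ is supported on an interval of length $2\eta$.

Suppose $w_1<\dots<w_N$ are $\eta$-separated points of $Z$. The $r(N-1)$ sums
$$
jw_N+w_i+(r-1-j)w_1\qquad(0\le j<r,\ 1\le i<N)
$$
are $\eta$-separated and satisfy (11.2). Hence $N\le1+36/(c^2ru)\le1+m^{-1/5}/u$, and $Z$ is covered by at most this many intervals of length $2\eta$. Finally, there are only $\exp(\mathscr O(\sqrt m\log m))\le\exp(m^{2/3})$ choices for $J_1$, $J_2$, $J$ and the grid coordinates of $z$ on $J_1\cup J_2$. □
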